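# LEARNING FROM RECENT REVIEWS: ROLLING WINDOWS, BATCH EXPIRY, AND THE SELECTION EFFECT

Claude

*Autonomous unpublished manuscript*

This paper asks what Bayesian customers learn about a product of high or low quality when only its last $N$ reviews are kept. We study steady states of the model of Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), assuming that purchases never stop. With two review options, the count of recent likes reveals quality as $N\to\infty$ if and only if a product known to be good is liked at least as often as a product known to be bad. We compute the exact speed of learning when this inequality is strict. When it fails, even the ordered list of the last $N$ reviews has a steady state whose error is bounded away from zero, although the full history reveals quality. For any number of review options, no rating of the last $N$ reviews has an error exponent above the Chernoff information between the review distributions of these two products. Whenever the two distributions differ, listing reviews in order and deleting them in batches of a sufficiently large fixed size makes the error exponentially small in every steady state.

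KEYWORDS: Bayesian learning, limited records, online reviews, selection effect, speed of learning.

## 1. INTRODUCTION

MANY ONLINE RATINGS FORGET. Uber rates drivers on their last 500 rated trips, and other platforms stop displaying feedback once it is old. If quality is fixed and hundreds of reviews remain, little seems to be lost. But an old review also influenced who bought the product next. Deleting it removes part of the context needed to interpret the reviews that remain.

We study this loss in the model of Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), henceforth AMMO. Their customers know part of their own taste, so a poorly rated product is bought mainly by enthusiasts. AMMO call this the *selection effect*. They show that customers who see the full history can undo it, because they can compute the belief of every earlier buyer. Every rating system in their analysis draws on reviews going back to the first one. We ask whether a long but finite memory is a good substitute, and whether it matters how old reviews are removed.

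The answers depend on two distributions: the reviews $a$ of a product known to be bad, and the reviews $d$ of a product known to be good. With two review options, these are probabilities of a like. Selection can make $d<a$, because a product known to be good attracts lukewarm buyers. We study steady states, in which customers do not know the age of the product, and obtain three sets of results.

First, for two review options, we solve the *rolling count*, which reports the number of likes among the last $N$ reviews. The probability of misjudging quality is exponentially small if $d>a$, of order $N^{-1/2}$ if $d=a$, and bounded away from zero if $d<a$. No separation condition or monotonicity of selection is needed. When $d>a$, we give the speed of learning in closed form. When $d<a$, the count stays within $O(1)$ likes of a number that is the same for both qualities.

Second, showing the order of the reviews need not repair this failure. Every steady state of the rolling count remains a steady state when the last $N$ reviews are listed in order. Learning from the full history therefore need not survive any truncation, however distant. The failing steady state has a sharp cutoff. An outside reader of the last $N-j$ reviews does no better than a coin toss, up to $O(j^{-1/2})$. A reader of the last $N+j$ reviews errs with probability exponentially small in $j$. Both bounds are uniform in $N$.

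Third, for any number of review options, we determine when exponential learning from recent reviews is possible. No rating system beats a test between $N$ independent draws from $a$ and from $d$ by more than a factor of order $N$. Exponential learning thus requires $a\ne d$. Conversely, if $a\neq d$, the platform obtains it in every steady state by listing reviews in order and deleting $L$ at a time, where $L$ is large but independent of $N$. This rule differs from the ordered list only by hiding up to $L-1$ of the oldest reviews. In our leading example, it replaces a failing steady state by ones whose error exponent is nearly optimal.

The closest work is AMMO. For the cumulative count with two options and negative selection, their Theorem 3 also has the threshold $d\ge a$, and our proof of necessity follows their idea of comparing the counts of the two qualities. In their setting, disclosing the order removes the failure. Ifrach, Maglaras, Scarsini, and Zseleva (2019) and Besbes and Scarsini (2018) also study self-selected reviews that never expire. Baek, Dinev, and Lykouris (2024) study steady states when customers read the newest few reviews. Their customers treat reviews as independent draws, and their theoretical model has no selection bias. Aperjis and Johari (2010) and Kovbasyuk and Spagnolo (2024) study how limited records affect seller incentives and experimentation.

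Our failure of learning also differs from those in observational learning. In the confounded learning of Smith and Sørensen (2000), actions cease to be informative at a particular belief. Here each review is informative at every belief. Dasaratha and He (2019) show that unobserved common predecessors slow learning in Gaussian networks, and Drakopoulos, Ozdaglar, and Tsitsiklis (2013) study agents who see the last few decisions.

Our main technical debt is to Pinsky (2016). He found the stationary law of a random walk whose bias depends on the number of rightward steps among its last $N$, and observed that this law ignores their order. We combine his formula with the requirement that the bias come from Bayesian beliefs about the walk itself.

Section 2 describes the environment. Sections 3 and 4 treat rolling counts and ordered lists. Section 5 compares rating systems, and Section 6 concludes. Proofs are in Appendix A.

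## 2. ENVIRONMENT

### 2.1. *Customers and Reviews*

Quality $Q\in\{0,1\}$ is fixed, and its two values are equally likely. A buyer's utility is $\theta+\zeta+Q-p$. Here $p$ is the price, $\theta$ is a taste known before purchase, and $\zeta$ is a shock experienced afterward. Tastes and shocks are independent of each other and i.i.d. across customers. A customer who assigns probability $q$ to $Q=1$ buys when $\theta+\mathbb E[\zeta]+q\ge p$. Her review is determined by comparing her utility with fixed thresholds.

The platform records reviews $Y_t$ in an ordered set $\mathcal Y$ of $m$ options, and $t$ counts recorded reviews. Let $\pi_Q(q)$ be the distribution of a review written at belief $q$, with entries $\pi_Q(y\mid q)$. When $m=2$, the options are dislike (0) and like (1), and we identify a distribution with its probability of a like. The following assumption is maintained throughout, and it is all that we use about the primitives.

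ASSUMPTION 1: *All $\pi_Q(y\mid q)$ are positive. Each map $q\mapsto\pi_Q(q)$ is $\Lambda$-Lipschitz in total variation, and $\pi_0(q)\ne\pi_1(q)$ for every $q\in[0,1]$. When $m=2$, $\pi_1(q)>\pi_0(q)$.*

Selection is *negative* if both $\pi_Q(q)$ are nonincreasing in $q$, in the sense of first-order stochastic dominance. It is *positive* if both are nondecreasing.

Suppose that AMMO's Assumptions 1 and 2 hold (shocks are rich and some customers always buy), the thresholds are distinct, and $\theta$ has a bounded density. Our assumption then holds in two leading cases. If every purchase is recorded with its review, selection is negative. If every arrival is recorded as a like or not, selection is positive. In both cases, given the belief, the chance that an arrival is recorded does not depend on $Q$.

We name the distributions at extreme beliefs as follows:

| | Believed bad | Believed good |
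|---|---|---|
| Bad product | $a=\pi_0(0)$ | $b=\pi_0(1)$ |
| Good product | $c=\pi_1(0)$ | $d=\pi_1(1)$ |

We write $D$ for Kullback–Leibler divergence, and define

$$C_s(u,v)=-\log\sum_y u(y)^{1-s}v(y)^s,\qquad C(u,v)=\max_{0\le s\le 1}C_s(u,v).$$

The quantity $C(u,v)$ is the Chernoff information. By Assumption 1,

$$\gamma=\min_{q\in[0,1]} C_{1/2}\big(\pi_0(q),\pi_1(q)\big)>0 .$$

### 2.2. *Rating Systems With Limited Memory*

A *rating system with memory $N$* is a list of functions $\Omega_0,\dots,\Omega_{L-1}$ on $\mathcal Y^N$, used in rotation. The author of review $t$ knows $i=t\bmod L$ and sees $\Omega_i(Y_{t-N},\dots,Y_{t-1})$. We focus on three systems:

1. The *rolling count* has $m=2$ and $L=1$. It reports the number $K$ of likes among the last $N$ reviews.
2. The *recent history* has $L=1$. It lists the last $N$ reviews in order.
3. *Batch expiry* of size $L\le N$ lists the last $N-L+1+i$ reviews in order. Nothing is deleted during a cycle, and $L$ reviews are deleted at its end.

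A belief rule assigns a belief to each observation. Given a rule and a quality, the windows of $N$ reviews at the starts of successive cycles form a finite irreducible Markov chain. Its stationary distribution defines a law $\mathbb P_Q$ on review sequences. We write $\mathbb P$ for the joint law of quality and reviews.

DEFINITION 1—Steady State: A belief rule is a *steady state* if each belief $q_t$ equals the $\mathbb P$-probability of $Q=1$ given the customer's observation. Its *error* $\mathcal E_N$ is the average over a cycle of $\mathrm{err}_t=\mathbb E[\min\{q_t,1-q_t\}]$. A sequence of rating systems has *complete learning* if $\mathcal E_N\to0$ along every sequence of steady states.

The error is the probability that a customer's best guess of quality is wrong. Stationary distributions are positive and continuous in the belief rule, so a steady state exists by Brouwer's theorem.

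REMARK 1: To motivate the definition, let $L=1$ and suppose that after each review the product is replaced by a new one with probability $\epsilon$. Customers cannot tell the age of a product that has $N$ reviews. The distribution of full windows then solves $\mu=\epsilon\nu+(1-\epsilon)\mu T$, where $\nu$ is the law of the first $N$ reviews and $T$ is the transition matrix. Every limit point of equilibrium beliefs as $\epsilon\to0$ is therefore a steady state.

## 3. ROLLING COUNTS

In this section and the next, $m=2$.

### 3.1. *Learning Dynamics*

Let $q(k)$ be the belief at count $k$, let $l(k)=q(k)/(1-q(k))$, and let $p_Q(k)=\mathbb P_Q[K=k]$.

PROPOSITION 1: *Under any belief rule for the rolling count, all orderings of a window with a given count are equally likely, and*

$$\frac{p_Q(k+1)}{p_Q(k)}=\frac{N-k}{k+1}\cdot\frac{\pi_Q(q(k))}{1-\pi_Q(q(k+1))}.\tag{1}$$

*A rule with values in $(0,1)$ is a steady state if and only if $\sum_k p_0(k)l(k)=1$ and*

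$$l(k)\,\frac{\pi_1(q(k))}{\pi_0(q(k))}=l(k+1)\,\frac{1-\pi_1(q(k+1))}{1-\pi_0(q(k+1))},\qquad 0\le k<N.\tag{2}$$

*Every steady state is strictly increasing in $k$ and is also a steady state of the recent history.*

The first statement is Pinsky's (2016, Proposition 1). He assumes increasing probabilities, so we include the short proof. Equation (2) says that a like at count $k$ and a dislike at count $k+1$ lead to the same posterior. It does not involve $N$. However long the window, beliefs move from pessimism to optimism over a bounded number of likes.

### 3.2. *Complete Learning*

We write $f\asymp g$ when $f/g$ lies between two positive constants. Unless stated otherwise, constants depend only on $\pi_0$ and $\pi_1$.

THEOREM 1: *The rolling count has complete learning if and only if $d\ge a$. The following hold in every steady state.*

1. *If $d>a$, then $\mathcal E_N$ is exponentially small in $N$.*
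2. *If $d=a$, then $\mathcal E_N\asymp N^{-1/2}$.*
3. *If $d<a$, then $\mathcal E_N\ge (a-d)/(4\Lambda)$ for every $N$. Moreover, there are constants $A,\eta>0$ such that, for large $N$, some integer $k^*$ with $d+\eta\le k^*/N\le a-\eta$ satisfies*

$$p_Q(k)\le A e^{-\eta|k-k^*|}\qquad\text{for all }k\text{ and both }Q.\tag{3}$$

To understand part 3, consider a count well below $k^*$. Customers are pessimistic, and either product is liked with probability about $a$ or more. The count therefore rises. Well above $k^*$, either product is liked with probability about $d$ or less, and the count falls. Selection pushes both products toward the same rating.

EXAMPLE 1: Let $p=0$ and let $\zeta$ be uniform on $[-5,5]$. Three quarters of customers have $\theta$ uniform on $[-1,0]$, and the rest have $\theta$ uniform on $[0,3]$. Every buyer leaves a review, which is a like if her utility is nonnegative. Then

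$$\pi_Q(q)=\frac12+\frac Q{10}+\frac{3(1-q^2)}{20(1+3q)}.$$

Thus $(a,b,c,d)=(0.65,\,0.5,\,0.75,\,0.6)$ and $\Lambda=9/20$. The error is at least $1/36$ for every $N$.

### 3.3. *Speed of Learning*

Let $\omega(u,v)=\log\frac{v(1-u)}{u(1-v)}$. When $d>a$, let $x^*\in(a,d)$ solve $D(x^*\|a)=D(x^*\|d)$. The common value is $C(a,d)$ (Cover and Thomas (2006, Theorem 11.9.1)).

THEOREM 2: *Suppose $d>a$, and take any sequence of steady states of the rolling count. In probability under $\mathbb P_0$ and $\mathbb P_1$, respectively,*

$$-\frac{\log q(K)}{N}\to v_0=\frac{\omega(a,c)}{\omega(a,d)}D(a\|d),\qquad -\frac{\log(1-q(K))}{N}\to v_1=\frac{\omega(b,d)}{\omega(a,d)}D(d\|a).$$

*The error satisfies*

$$-\frac{\log\mathcal E_N}{N}\to C(a,d)-\max\big\{D(x^*\|c)\mathbf 1\{c<x^*\},\ D(x^*\|b)\mathbf 1\{b>x^*\}\big\}>0.\tag{4}$$

Beliefs switch at a share of likes close to $x^*$, which is also the critical threshold in Pinsky (2016, Theorem 2). A bad product typically has $N(x^*-a)$ fewer likes than this, and each missing like lowers the log odds by about $\omega(a,c)$. This gives $v_0$.

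The subtracted term in (4) reflects reputational traps. If $c<x^*$, a good product that is believed bad earns too few likes to recover quickly.

## 4. RECENT HISTORY

### 4.1. *Complete Learning*

A customer who sees the full history of the first $N$ reviews has error at most $\frac12e^{-\gamma N}$, whatever the values of $a$ and $d$ (see Appendix A.1). The last $N$ reviews carry no such guarantee. Let $\delta=\min_q[\pi_1(q)-\pi_0(q)]>0$.

THEOREM 3: *Consider the recent history with two review options.*

1. *If $d<a$, then for every $N$ there is a steady state with $\mathcal E_N\ge(a-d)/(4\Lambda)$.*
2. *If $d\ge a$ and selection is negative or positive, then every steady state has $\mathcal E_N\le(\delta^2(N+1))^{-1/3}$.*

*In particular, under negative or positive selection, learning is complete if and only if $d\ge a$.*

A customer sees all but one of the reviews that her predecessor saw. In the steady state of part 1, however, the count hovers where one like changes the belief appreciably. The missing review leaves her unsure how her predecessor was selected. This uncertainty is exactly enough to make the order of the visible reviews uninformative.

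### 4.2. *The Value of the Oldest Reviews*

Consider an outside reader who knows the steady state and sees the last $n$ reviews in order. If $n>N$, she also sees expired reviews. Let $\mathcal R_N(n)$ be the probability that her best guess of quality is wrong.

THEOREM 4: *Suppose $d<a$. There is a constant $A$ such that, for every $N$ and every steady state of the rolling count,*

$$\mathcal R_N(N-j)\ge\frac12-\frac{A}{\sqrt{j+1}}\quad(0\le j\le N),\qquad\qquad \mathcal R_N(N+j)\le\frac12e^{-\gamma j}\quad(j\ge0).$$

By Proposition 1, the same holds in the corresponding steady states of the recent history. What a reader learns depends on how much she reads relative to the market. As $N$ grows, the newest 99 percent of the displayed reviews become worthless on their own. A fixed number of expired reviews, added to the displayed ones, makes the error as small as desired.

## 5. COMPARISON OF RATING SYSTEMS

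### 5.1. *The Last $N$ Reviews versus the First $N$*

Under the full history, the speeds of learning per review are $D(a\|c)$ when $Q=0$ and $D(d\|b)$ when $Q=1$ (AMMO, Theorem 2).

PROPOSITION 2: *Suppose $m=2$ and $d>a$. Then $v_0-D(a\|c)$ has the sign of $d-c$, and $v_1-D(d\|b)$ has the sign of $b-a$.*

Under strictly positive selection, the count of the last $N$ reviews thus typically gives more confident correct beliefs than the full history of the first $N$. Under strictly negative selection, the ranking is reversed. The gain is possible because expired reviews leave a trace in the behavior of later buyers.

REMARK 2: AMMO state a similar ranking for cumulative counts (their Proposition 2), based on the speed $D(a\|d)$ in their Theorem 4. That speed cannot be correct when $a<c<d$. Let $l_t$ be the likelihood ratio of the cumulative count, and $\hat l_t$ that of the underlying sequence. Since $\mathbb E_0[\hat l_t/l_t]=1$, Markov's inequality and Borel–Cantelli give $l_t\ge\hat l_t/t^2$ eventually. If $q_t\to0$, the martingale strong law gives $t^{-1}\log\hat l_t\to-D(a\|c)$. The speed is therefore at most $D(a\|c)<D(a\|d)$. We do not use those two results.

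### 5.2. *A Bound for All Rating Systems*

From now on, $m$ is arbitrary. Let $\mathcal E_N^\circ$ be the least error probability, under equal priors, in deciding whether $N$ independent draws come from $a$ or from $d$. By Chernoff's theorem, $-N^{-1}\log\mathcal E^\circ_N\to C(a,d)$ (Cover and Thomas (2006, Theorem 11.9.1)).

THEOREM 5: *Every steady state of every rating system with memory $N$ satisfies*

$$\mathcal E_N\ge\frac{\mathcal E_N^\circ}{1+2\Lambda N}.$$

*Suppose, in addition, that selection is negative, $d(y)/a(y)$ is nondecreasing in $y$, and the rating reveals how often each option occurs among the last $N$ reviews. Then $\mathcal E_N\le\mathcal E_N^\circ$.*

If a rating is accurate, the authors of the surviving reviews nearly knew the quality. Their reviews then resemble independent draws from $a$ or $d$, and the rating must be computed from these alone. The upper bound uses the idea of a least favorable pair (Huber (1965)).

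EXAMPLE 2: Suppose every purchase is recorded. Under known quality $Q$, a buyer's utility is $\zeta-p$ plus a copy of $\theta+Q$ conditioned to exceed $p-\mathbb E[\zeta]$.

If $\theta$ and $\zeta$ have log-concave densities, then $\theta+1$ dominates $\theta$ in the likelihood ratio order. This order survives common truncation, addition of $\zeta$, and grouping into intervals (Shaked and Shanthikumar (2007, Section 1.C)). Hence $d/a$ is nondecreasing, and a rolling histogram attains the optimal exponent $C(a,d)$.

If instead $\zeta$ is normal and $\theta$ is exponential on a half-line containing $p-\mathbb E[\zeta]-1$, then $a=d$ for every choice of thresholds. Every rating system with memory $N$ then has error at least $1/(2+4\Lambda N)$, although the full history learns exponentially fast.

### 5.3. *Batch Expiry*

Define

$$\kappa^*=\max_{0\le s\le1}\ \min\{C_s(a,d),\ s\gamma,\ (1-s)\gamma\}.$$

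This number is positive exactly when $a\ne d$. It equals $C(a,d)$ if the maximizer $s$ of $C_s(a,d)$ satisfies $C(a,d)\le\gamma\min\{s,1-s\}$.

THEOREM 6: *Suppose $a\ne d$, and let $0<\kappa<\kappa^*$. There is $L_0$, depending only on $\kappa$, $\pi_0$, and $\pi_1$, such that for all $N\ge L\ge L_0$, every steady state of batch expiry of size $L$ satisfies*

$$\mathrm{err}_t\le\tfrac12e^{-\kappa(N-2L)}\qquad\text{for all }t.$$

Together, Theorems 5 and 6 show that exponential learning from recent reviews is possible if and only if $a\ne d$.

Within a cycle, each customer sees everything her predecessor saw, so beliefs evolve as under the full history. They rarely stay undecided for long. A cycle of reviews of a bad product therefore resembles a run from $b$ followed by a run from $a$. For a good product, it resembles a run from $c$ followed by a run from $d$. Bayes' rule ensures that at least one of the two products usually has a short first run. Each cycle is thus informative even after its context has been deleted.

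EXAMPLE 1—continued: Here $C(a,d)\approx0.00134$, attained at $s\approx0.50$. Since $\pi_1(q)-\pi_0(q)=0.1$, inequality (A-2) gives $\gamma>0.005$. Hence $\kappa^*=C(a,d)$.

The recent history has a steady state with error at least $1/36$. Hiding a bounded number of its oldest reviews brings the error exponent of every steady state arbitrarily close to the optimum. The resulting ratings are upside down. As $N\to\infty$, the bad product is liked by 65 percent of its buyers and the good product by 60 percent, and customers correctly regard the lower share as good news.

## 6. CONCLUSION

When buyers select themselves, a long memory can be a poor substitute for a complete one. With two review options and $d<a$, deleting reviews one at a time sustains a steady state without learning, however many are kept. Whenever $a\ne d$, an ordered list with sufficiently large batch deletions has only steady states that learn exponentially fast.

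We have not shown that a market whose age is known converges to a steady state. We also do not know whether the recent history has other steady states that learn when $d<a$. Rolling windows with more than two options remain open outside the case covered by Theorem 5, as does the optimal error exponent when our bounds do not meet.

## APPENDIX A

### A.1. *Preliminaries*

Let $\|\cdot\|$ denote total variation distance, and let $\underline\pi=\min_{Q,y,q}\pi_Q(y\mid q)>0$. The least error in deciding between equally likely laws $R$ and $S$ is

$$\tfrac12\sum_w\min\{R(w),S(w)\}=\tfrac12(1-\|R-S\|)\le\tfrac12e^{-C_s(R,S)}.\tag{A-1}$$

Hölder's inequality gives $C_s\ge0$, and the Cauchy–Schwarz inequality gives

$$e^{-C_{1/2}(R,S)}\le\sqrt{1-\|R-S\|^2}.\tag{A-2}$$

In a steady state, Bayes' rule implies

$$\mathbb E_0[q_t]=\mathbb E_1[1-q_t]=2\,\mathbb E[q_t(1-q_t)]\le2\,\mathrm{err}_t.\tag{A-3}$$

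We also use the following *product rule*. Let $R$ and $S$ be laws on $\mathcal Y^n$. If their conditional laws of $y_t$ satisfy $C_s\ge\kappa_t$ after every history, then $C_s(R,S)\ge\sum_t\kappa_t$. To see this, sum $R^{1-s}S^s$ over $y_n$, then over $y_{n-1}$, and so on. With $s=1/2$ and $\kappa_t=\gamma$, this gives the full-history bound in Section 4.1.

### A.2. *Proofs*

PROOF OF PROPOSITION 1: Fix $Q$ and let $f_k=\pi_Q(q(k))$. Give each window with $k$ likes a weight $g_k>0$, where

$$g_{k+1}(1-f_{k+1})=g_kf_k.$$

Let $w\in\{0,1\}^{N-1}$ have $j$ likes. The window $(w,y)$ can follow only $(0,w)$ or $(1,w)$. The weights flowing into $(w,1)$ and $(w,0)$ are

$$g_jf_j+g_{j+1}f_{j+1}=g_{j+1}\qquad\text{and}\qquad g_j(1-f_j)+g_{j+1}(1-f_{j+1})=g_j.$$

The normalized weights are therefore the stationary distribution. Thus $p_Q(k)\propto\binom Nkg_k$, which gives (1).

A rule is a steady state exactly when $l=p_1/p_0$. By (1), equation (2) says that $l$ is proportional to $p_1/p_0$, and $\sum_kp_0(k)l(k)=1$ fixes the constant. Since $\pi_1>\pi_0$, equation (2) implies $l(k+1)>l(k)$.

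Finally, an ordered window with $k$ likes has probability $p_Q(k)/\binom Nk$. Its likelihood ratio is $l(k)$, so the same beliefs are Bayesian when the order is shown. *Q.E.D.*

For the next two theorems, fix a steady state of the rolling count. Let $k^*$ be the least $k$ with $l(k)\ge1$, and put $z=k^*/N$ and $M=p_0(k^*)$. Let $B_x$ be the probability mass function of $\mathrm{Binomial}(N,x)$, and define

$$U(x)=\sum_{k\le k^*}\frac{B_x(k)}{B_x(k^*)},\qquad V(x)=\sum_{k\ge k^*}\frac{B_x(k)}{B_x(k^*)}.$$

Both sums are at least one.

LEMMA A-1: *For large $N$, we have $z\in[\underline\pi/2,\,1-\underline\pi/2]$ and*

$$p_Q(k)\asymp M\,\frac{B_x(k)}{B_x(k^*)},\qquad x=\begin{cases}\pi_Q(0)&\text{for }k\le k^*,\\ \pi_Q(1)&\text{for }k\ge k^*.\end{cases}\tag{A-4}$$

*Moreover,*

$$U(a)\asymp\frac1M\asymp V(d),\qquad \mathcal E_N\asymp M\big(U(c)+V(b)\big).\tag{A-5}$$

PROOF: By (2), there are constants $1<\alpha\le\beta$ with $\alpha\le l(k+1)/l(k)\le\beta$. Since $\sum_kp_0(k)l(k)=1$, we have $l(0)<1<l(N)$. Hence $1\le l(k^*)\le\beta$, and $p_1(k^*)\asymp M$. The geometric growth of $l$ also bounds both $\sum_{k\le k^*}q(k)$ and $\sum_{k\ge k^*}(1-q(k))$ by a constant.

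For $k<k^*$, Assumption 1 shows that the ratio (1) equals $B_x(k+1)/B_x(k)$, with $x=\pi_Q(0)$, times $\exp\{O(q(k+1))\}$. Multiplying these ratios proves (A-4) for $k\le k^*$. The other side is symmetric.

Choose a constant integer $h$ with $\alpha^h\ge2\beta$. Then $l(k)\ge2$ for $k\ge k^*+h$, and $l(k)\le1/2$ for $k\le k^*-h$. Therefore

$$\mathbb P_0[K<k^*+h]\ge\tfrac12,\qquad\mathbb P_1[K>k^*-h]\ge\tfrac12.$$

Under either quality, $K$ lies stochastically between $\mathrm{Binomial}(N,\underline\pi)$ and $\mathrm{Binomial}(N,1-\underline\pi)$. The law of large numbers now gives the bounds on $z$.

These bounds and (1) imply $p_Q(k)\asymp M$ for $|k-k^*|\le h$. Consequently, $\mathbb P_0[K\le k^*]\asymp1\asymp\mathbb P_1[K\ge k^*]$. Summing (A-4) gives the first part of (A-5). The second follows in the same way from

$$2\mathcal E_N=\mathbb P_1[K<k^*]+\mathbb P_0[K\ge k^*]$$

and $p_1(k^*)\asymp p_0(k^*)$. *Q.E.D.*

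We need three binomial estimates, for fixed $x\in(0,1)$ and $z$ in the range above. Each has a mirror image for $V$.

**(B1)** If $z\le x-\eta$, then $B_x(k)/B_x(k^*)\le(1-\eta)^{k^*-k}$ for $k\le k^*$, and so $U(x)\le1/\eta$.

**(B2)** If $\liminf z\ge x$ along a sequence with $N\to\infty$, then $U(x)\to\infty$.

**(B3)** If $z\ge x$, then $U(x)\asymp1/B_x(k^*)\asymp\sqrt N\,e^{ND(z\|x)}$. If $z\le x$, then $U(x)\le U(z)\asymp\sqrt N$.

To verify them, note that

$$\frac{B_x(k-1)}{B_x(k)}=\frac{k(1-x)}{(N-k+1)x}.$$

In (B1), this ratio is at most $z/x\le1-\eta$. In (B2), it shows that every term at a fixed distance from $k^*$ has lower limit at least one. It also shows that $U$ decreases in $x$. The rest of (B3) follows from Stirling's formula and the fact that a binomial variable is at most its mean with probability bounded away from zero.

PROOF OF THEOREM 2: By (B3),

$$\log U(a)=ND(z\|a)\mathbf 1\{z>a\}+O(\log N),\qquad\log V(d)=ND(z\|d)\mathbf 1\{z<d\}+O(\log N).$$

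The function $D(z\|a)\mathbf 1\{z>a\}-D(z\|d)\mathbf 1\{z<d\}$ is continuous and strictly increasing, and it vanishes at $x^*$. Hence (A-5) forces $z\to x^*$ and $-N^{-1}\log M\to C(a,d)$.

Applying (B3) to $U(c)$ and $V(b)$ in (A-5) gives the limit in (4). It is positive because $a<c<x^*$ implies $D(x^*\|c)<D(x^*\|a)$, and $x^*<b<d$ implies $D(x^*\|b)<D(x^*\|d)$.

Next, (A-5) and (B3) give $M\asymp B_a(k^*)$. Thus $p_0(k)\asymp B_a(k)$ for $k\le k^*$. Also $\mathbb P_0[K\ge k^*]\le2\mathcal E_N\to0$. It follows that $K/N\to a$ in $\mathbb P_0$-probability. Dividing the cases $Q=1$ and $Q=0$ of (A-4), we obtain

$$q(k)\asymp l(k)\asymp e^{-\omega(a,c)(k^*-k)}\qquad\text{for }k\le k^*.$$

Therefore $-N^{-1}\log q(K)\to\omega(a,c)(x^*-a)$.

The function $D(x\|d)-D(x\|a)$ is affine in $x$, has slope $-\omega(a,d)$, and equals $D(a\|d)$ at $x=a$. Hence $x^*-a=D(a\|d)/\omega(a,d)$, which gives $v_0$. The argument for $v_1$ is symmetric. *Q.E.D.*

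PROOF OF THEOREM 1: *Part 1* follows from (4).

*Part 2:* Let $d=a$. If $z\ge a$, then (B3) gives $V(a)=O(\sqrt N)$ and $U(a)\asymp\sqrt Ne^{ND(z\|a)}$. By (A-5), $ND(z\|a)$ is bounded and $M\asymp N^{-1/2}$. The case $z\le a$ is symmetric. Thus $z\to a$. Since $b<a<c$, (B1) bounds $U(c)$ and $V(b)$, and (A-5) gives $\mathcal E_N\asymp N^{-1/2}$.

*Part 3:* Because $p_1/p_0$ is increasing, $\mathbb E_1[K]\ge\mathbb E_0[K]$. By stationarity, $\mathbb E_Q[K]=N\,\mathbb E_Q[\pi_Q(q_t)]$. Using Assumption 1 and (A-3),

$$d+2\Lambda\mathcal E_N\ \ge\ \mathbb E_1[\pi_1(q_t)]\ \ge\ \mathbb E_0[\pi_0(q_t)]\ \ge\ a-2\Lambda\mathcal E_N.$$

This proves the lower bound on the error.

If $z\le(a+d)/2$, then (B1) bounds $U(a)$. Otherwise its mirror image bounds $V(d)$. By (A-5), both are bounded in either case. By (B2), no sequence of steady states with $N\to\infty$ can have $\liminf z\ge a$ or $\limsup z\le d$. Hence there is $\eta>0$ with $d+\eta\le z\le a-\eta$ for all large $N$.

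Since $c>a$ and $b<d$, (B1) and its mirror image now apply to all four cases of (A-4). As $M\le1$, this proves (3). *Q.E.D.*

PROOF OF THEOREM 3: Part 1 follows from Proposition 1 and Theorem 1.

For part 2, fix a customer with belief $q$ and an integer $0\le j\le N$. Let $Z$ be the $j$ newest reviews that she sees. Put

$$\bar q=\mathbb E[q\mid Z]=\mathbb P[Q=1\mid Z],\qquad e_Z=\mathbb E[\min\{q,1-q\}\mid Z].$$

Then $e_Z\le\min\{\bar q,1-\bar q\}\le\sqrt{\bar q(1-\bar q)}$. Conditional on $Z$ and on quality, her probabilities of a like are

$$\bar\pi_1=\frac{\mathbb E[q\,\pi_1(q)\mid Z]}{\bar q},\qquad\bar\pi_0=\frac{\mathbb E[(1-q)\pi_0(q)\mid Z]}{1-\bar q}.$$

We claim that $\bar\pi_1-\bar\pi_0\ge\delta e_Z$. Under positive selection, $q$ and $\pi_0(q)$ have nonnegative conditional covariance, so

$$\bar\pi_1\ge\delta+\mathbb E[\pi_0(q)\mid Z]\ge\delta+\bar\pi_0.$$

Under negative selection, $\pi_1(q)\ge d\ge a\ge\pi_0(q)$, so

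$$\bar\pi_1-\bar\pi_0\ge\mathbb E\big[q(\pi_1(q)-a)+(1-q)(a-\pi_0(q))\mid Z\big]\ge\delta e_Z.$$

Now let

$$H_j=\tfrac12\sum_{w\in\{0,1\}^j}\sqrt{\mathbb P_0[Z=w]\,\mathbb P_1[Z=w]}=\mathbb E\sqrt{\bar q(1-\bar q)}.$$

By stationarity, $H_{j+1}$ is the same expression for $Z$ followed by the customer's own review. The claim, (A-2), and Jensen's inequality yield

$$H_j-H_{j+1}=\mathbb E\Big[\sqrt{\bar q(1-\bar q)}\,\big(1-e^{-C_{1/2}(\bar\pi_0,\bar\pi_1)}\big)\Big]\ge\frac{\delta^2}2\mathbb E[e_Z^3]\ge\frac{\delta^2}2\mathcal E_N^3.$$

Sum over $j=0,\dots,N$ and use $H_0=1/2$ and $H_{N+1}\ge0$. *Q.E.D.*

PROOF OF THEOREM 4: Let $G_k$ be the law of the last $N-j$ reviews given $K=k$. By Proposition 1, it does not depend on $Q$. It gives probability $\binom ji/\binom Nk$ to a sequence with $k-i$ likes, where $i$ is the number of likes among the $j$ unseen reviews. On the support of $G_k$,

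$$1-\frac{G_{k+1}}{G_k}=1-\frac{(j-i)(k+1)}{(i+1)(N-k)}=\frac{(N+1)(i+1-\xi)}{(i+1)(N-k)},\qquad\xi=\frac{(j+1)(k+1)}{N+1}.$$

Under $G_k$, the variable $i$ is hypergeometric, with mean $jk/N\le\xi$ and variance at most $j/4$. Hence $\mathbb E[(i+1-\xi)^+]\le1+\sqrt j/2$. The displayed expression is positive only when $i+1>\xi$. Taking the expectation of its positive part gives

$$\|G_{k+1}-G_k\|\le\frac{(N+1)^2}{(k+1)(N-k)}\cdot\frac{1+\sqrt j/2}{j+1}.$$

For $dN\le k\le aN$, this is at most $A'/\sqrt{j+1}$, with $A'$ constant. For large $N$, the distance between $G_{k^*}$ and the $\mathbb P_Q$-law of the reader's observation is therefore at most

$$\frac{A'\,\mathbb E_Q|K-k^*|}{\sqrt{j+1}}+\mathbb P_Q\big[K/N\notin[d,a]\big].$$

By (3), the expectation is bounded and the probability is exponentially small in $N$. Since $j\le N$, the first bound follows from (A-1). Enlarging $A$ covers the finitely many small values of $N$.

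A reader of $N+j$ reviews can compute the belief behind each of the last $j$. Apply the product rule with $s=1/2$, taking $\kappa_t=0$ for the first $N$ reviews and $\kappa_t=\gamma$ for the rest. Then (A-1) gives the second bound. *Q.E.D.*

PROOF OF PROPOSITION 2: As a function of $\xi=\log(x/(1-x))$, the divergence $D(a\|x)$ equals $\log(1+e^\xi)-a\xi$ plus a constant. It is strictly convex and vanishes at $x=a$. Its secant slope $D(a\|x)/\omega(a,x)$ is therefore strictly increasing for $x>a$. Comparing $x=d$ with $x=c$ proves the first claim.

Likewise, $D(d\|x)/\omega(x,d)$ is strictly decreasing for $x<d$. Comparing $x=a$ with $x=b$ proves the second. *Q.E.D.*

PROOF OF THEOREM 5: Under $\mathbb P_Q$, couple each review $Y_u$ maximally, given the past, with a draw $Y_u'$ from $\pi_Q(Q)$. The $Y'_u$ are i.i.d. By (A-3),

$$\mathbb P_Q[Y_u\ne Y'_u]\le\Lambda\,\mathbb E_Q|q_u-Q|\le2\Lambda\,\mathrm{err}_u.$$

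The law of the window at date $t$ is thus within $2\Lambda\sum_{u=t-N}^{t-1}\mathrm{err}_u$ of $a^{\otimes N}$ when $Q=0$, and of $d^{\otimes N}$ when $Q=1$. The customer sees a function of this window. By (A-1) and the triangle inequality,

$$\mathrm{err}_t\ge\mathcal E_N^\circ-2\Lambda\sum_{u=t-N}^{t-1}\mathrm{err}_u.$$

Averaging over a cycle gives $\mathcal E_N\ge\mathcal E_N^\circ-2\Lambda N\mathcal E_N$, which is the lower bound.

For the upper bound, use the quantile coupling instead. Negative selection gives $Y_u\le Y_u'$ when $Q=0$, and $Y_u\ge Y_u'$ when $Q=1$. The optimal test for independent draws guesses $Q=1$ when $\prod_ud(y_u)/a(y_u)\ge1$. This test depends only on the counts and is nondecreasing in each review. It therefore errs on $(Y_u)$ only if it errs on $(Y'_u)$. The customer does at least as well as this test. *Q.E.D.*

PROOF OF THEOREM 6: Let $s\in(0,1)$ attain $\kappa^*$.

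*Step 1: Reduction to one cycle.* Let $r=\lfloor(N-L+1)/L\rfloor$, so that $rL\ge N-2L$. Let $Z_j=(Y_0,\dots,Y_{jL-1})$. For $j\le r$, every customer in the cycle starting at date $jL$ sees $Z_j$.

Fix $j<r$ and a value $w$ of $Z_j$. Relabel the dates of the cycle starting at $jL$ as $1,\dots,L$, and let $l=l_1$ be the odds of its first customer. No review is deleted within the cycle, so the odds of its customers satisfy

$$l_{t+1}=l_t\,\frac{\pi_1(y_t\mid q_t)}{\pi_0(y_t\mid q_t)}.\tag{A-6}$$

We also use (A-6) to define $l_{L+1}$. Given the past, the reviews $y=(y_1,\dots,y_L)$ have law $\Pi_Q(y\mid l)=\prod_t\pi_Q(y_t\mid q_t)$. Given only $Z_j=w$, their law is

$$\bar\Pi_Q(y)=\mathbb E_Q[\Pi_Q(y\mid l)\mid Z_j=w].$$

We will show that, for $L\ge L_0$,

$$C_s(\bar\Pi_0,\bar\Pi_1)\ge\kappa L.\tag{A-7}$$

The product rule, applied to $r$ cycles, and (A-1) then bound the error of anyone who sees $Z_r$ by $\frac12e^{-\kappa rL}$. By periodicity, this proves the theorem.

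Since $l$ is the likelihood ratio of an observation that includes $Z_j$,

$$\mathbb E_0[l\mid Z_j=w]=\frac{\mathbb P_1[Z_j=w]}{\mathbb P_0[Z_j=w]}=\frac1{\mathbb E_1[1/l\mid Z_j=w]}.$$

One of these two conditional expectations is at most one. The problem is symmetric under exchanging the qualities and replacing $(q,s)$ by $(1-q,1-s)$. We may therefore assume that

$$\mathbb E_1[1/l\mid Z_j=w]\le1.\tag{A-8}$$

*Step 2: The bad product.* Let $\eta=(\kappa^*-\kappa)/2$. Choose $\epsilon\in(0,1)$ such that, for all $Q$ and $y$,

- $\pi_Q(y\mid q)\le e^\eta\pi_Q(y\mid0)$ when the odds are at most $\epsilon$, and
- $\pi_Q(y\mid q)\le e^\eta\pi_Q(y\mid1)$ when the odds are at least $1/\epsilon$.

Put $A=1/(\epsilon\sqrt{\underline\pi})$. Let $\psi(\cdot\mid q)$ be the probability distribution proportional to $\sqrt{\pi_0(\cdot\mid q)\pi_1(\cdot\mid q)}$. By the definition of $\gamma$, we have $\sqrt{\pi_0\pi_1}\le e^{-\gamma}\psi$.

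Fix $l$ and $y$. Let $\sigma$ be the first $t\le L$ with $l_t<1/\epsilon$, or $L+1$ if there is none. Let $\rho$ be the least integer in $[\sigma,L+1]$ such that $l_t\le\epsilon$ for all $\rho\le t\le L$. If $\rho>\sigma$, then $l_\sigma<1/\epsilon$ and $l_\rho\ge\underline\pi\, l_{\rho-1}>\underline\pi\epsilon$. By (A-6),

$$\prod_{\sigma\le t<\rho}\pi_0(y_t\mid q_t)=\sqrt{\frac{l_\sigma}{l_\rho}}\prod_{\sigma\le t<\rho}\sqrt{\pi_0(y_t\mid q_t)\pi_1(y_t\mid q_t)}\le Ae^{-\gamma(\rho-\sigma)}\prod_{\sigma\le t<\rho}\psi(y_t\mid q_t).$$

This bound is trivial if $\rho=\sigma$. The factors of $\Pi_0(y\mid l)$ before $\sigma$ are at most $e^\eta b(y_t)$, and those from $\rho$ onward are at most $e^\eta a(y_t)$.

For each fixed pair $\sigma\le\rho$, consider the law that draws $y_t$ from $b$ before $\sigma$, from $\psi(\cdot\mid q_t)$ on $[\sigma,\rho)$, and from $a$ thereafter, with $q_t$ computed by (A-6). Let $R_{\sigma\rho}$ be its average over $l$ under $\mathbb P_0[\,\cdot\mid Z_j=w]$. The conditional laws of $R_{\sigma\rho}$ are still $b$ before $\sigma$ and $a$ from $\rho$ onward. Summing over all possible pairs gives

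$$\bar\Pi_0(y)\le Ae^{\eta L}\sum_{\sigma\le\rho}e^{-\gamma(\rho-\sigma)}R_{\sigma\rho}(y).\tag{A-9}$$

*Step 3: The good product.* Let $\tau$ be the least integer in $[1,L+1]$ such that $l_t\ge1/\epsilon$ for all $\tau\le t\le L$. If $\tau>1$, then $l_\tau<1/(\underline\pi\epsilon)$. Whether or not $\tau>1$,

$$\prod_{t<\tau}\pi_1(y_t\mid q_t)=\sqrt{\frac{l_\tau}l}\prod_{t<\tau}\sqrt{\pi_0(y_t\mid q_t)\pi_1(y_t\mid q_t)}\le A\big(1+l^{-1/2}\big)e^{-\gamma(\tau-1)}\prod_{t<\tau}\psi(y_t\mid q_t).$$

The remaining factors of $\Pi_1(y\mid l)$ are at most $e^\eta d(y_t)$.

For each fixed $\tau$, consider the law that draws from $\psi(\cdot\mid q_t)$ before $\tau$ and from $d$ thereafter. Let $S_\tau$ be its average over $l$ under $\mathbb P_1[\,\cdot\mid Z_j=w]$, with weights proportional to $1+l^{-1/2}$. By (A-8) and Jensen's inequality, $1+l^{-1/2}$ has mean at most two. Hence

$$\bar\Pi_1(y)\le2Ae^{\eta L}\sum_\tau e^{-\gamma(\tau-1)}S_\tau(y),\tag{A-10}$$

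and the conditional laws of $S_\tau$ equal $d$ from $\tau$ onward.

*Step 4: Comparing the two laws.* The maps $x\mapsto x^s$ and $x\mapsto x^{1-s}$ are subadditive. By (A-9) and (A-10),

$$e^{-C_s(\bar\Pi_0,\bar\Pi_1)}\le2Ae^{\eta L}\sum_{\sigma\le\rho}\sum_\tau\exp\big\{-(1-s)\gamma(\rho-\sigma)-s\gamma(\tau-1)-C_s(R_{\sigma\rho},S_\tau)\big\}.$$

Bound $C_s(R_{\sigma\rho},S_\tau)$ from below by the product rule. Each date $t\le L$ then contributes at least one of the following amounts to the negative of the exponent:

- $s\gamma$, if $t<\tau$;
- $(1-s)\gamma$, if $\sigma\le t<\rho$;
- $C_s(a,d)$, if $t\ge\tau$ and $t\ge\rho$;
- $C_s(b,d)$, if $\tau\le t<\sigma$.

The first three amounts are at least $\kappa^*$ by the choice of $s$. For the fourth, $C_s(b,d)$ is concave in $s$ and vanishes at $0$ and $1$. Since $b=\pi_0(1)$ and $d=\pi_1(1)$,

$$C_s(b,d)\ge2\min\{s,1-s\}\,C_{1/2}(b,d)\ge2\min\{s,1-s\}\,\gamma\ge\kappa^*.$$

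We conclude that

$$e^{-C_s(\bar\Pi_0,\bar\Pi_1)}\le2A(L+1)^3e^{-(\kappa+\eta)L}.$$

Choose $L_0$ so that $2A(L+1)^3\le e^{\eta L}$ for all $L\ge L_0$. This choice does not depend on $N$, $j$, $w$, or the steady state, and it establishes (A-7). *Q.E.D.*

## REFERENCES

ACEMOGLU, DARON, ALI MAKHDOUMI, AZARAKHSH MALEKIAN, AND ASUMAN OZDAGLAR (2022): "Learning From Reviews: The Selection Effect and the Speed of Learning," *Econometrica*, 90, 2857–2899.

APERJIS, CHRISTINA, AND RAMESH JOHARI (2010): "Optimal Windows for Aggregating Ratings in Electronic Marketplaces," *Management Science*, 56, 864–880.

BAEK, JACKIE, ATANAS DINEV, AND THODORIS LYKOURIS (2024): "Social Learning With Limited Attention: Negative Reviews Persist Under Newest First," arXiv:2406.06929.

BESBES, OMAR, AND MARCO SCARSINI (2018): "On Information Distortions in Online Ratings," *Operations Research*, 66, 597–610.

COVER, THOMAS M., AND JOY A. THOMAS (2006): *Elements of Information Theory* (Second Ed.). Wiley.

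DASARATHA, KRISHNA, AND KEVIN HE (2019): "Aggregative Efficiency of Bayesian Learning in Networks," arXiv:1911.10116.

DRAKOPOULOS, KIMON, ASUMAN OZDAGLAR, AND JOHN TSITSIKLIS (2013): "On Learning With Finite Memory," *IEEE Transactions on Information Theory*, 59, 6859–6872.

HUBER, PETER J. (1965): "A Robust Version of the Probability Ratio Test," *Annals of Mathematical Statistics*, 36, 1753–1758.

IFRACH, BAR, COSTIS MAGLARAS, MARCO SCARSINI, AND ANNA ZSELEVA (2019): "Bayesian Social Learning From Consumer Reviews," *Operations Research*, 67, 1209–1221.

KOVBASYUK, SERGEY, AND GIANCARLO SPAGNOLO (2024): "Memory and Markets," *Review of Economic Studies*, 91, 1775–1806.

PINSKY, ROSS G. (2016): "The Speed of a Random Walk Excited by Its Recent History," *Advances in Applied Probability*, 48, 215–234. Results are numbered as in arXiv:1305.7242.

SHAKED, MOSHE, AND J. GEORGE SHANTHIKUMAR (2007): *Stochastic Orders*. Springer.

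SMITH, LONES, AND PETER SØRENSEN (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.
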